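# Asymptotically Optimal Information Density in Ideal Multi-Layer Resistive Memories

Claude

*Autonomous unpublished manuscript*

**Abstract—**Diodes can confine the sneak paths of a resistive crossbar memory, but they take up area. Rumsey, Draper, and Kschischang optimized this trade-off over tilings by isolated rectangular arrays. In this paper it is optimized over all layouts of an $\ell$-layer crossbar in which wires may be cut anywhere, and diodes of area $\delta$ may serve as ports or join neighboring points. Memristors and diodes are ideal, and every resistance pattern is assumed to be programmable. For $\ell\delta\ge2$, the optimal density with read paths of at most $r$ memristors is shown to be $(\log v+\log\min(v,\ell,r)+O(1))/\delta$, where $v=\ell\delta/\log(\ell\delta)$. For fixed $\delta$ and unrestricted path length, this approaches twice the density of the best tiling as $\ell\to\infty$. The doubling requires floating wires, which have no port. It is attained by a scheme that reads each bit with one measurement.

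**Index Terms—**Memristors, sneak paths, memory architecture, switching networks, information theory.

## I. Introduction

A resistive memory holds its data in two-terminal switches, usually memristors, at the crossings of perpendicular wires. Such crossbars can be stacked in many layers, which puts a large number of switches over a small area. The number of recoverable bits is much smaller. A measurement shows whether two wires are connected, but it cannot tell a direct connection from a "sneak path" through other wires. Diodes block these paths, at a cost in area that may be many times that of a memristor.

Sotiriadis [2] counted the distinguishable states of a single-layer crossbar, and Cassuto, Kvatinsky, and Yaakobi [3] gave codes for it. Rumsey, Draper, and Kschischang [1] extended the count to $\ell$ layers and proposed bits per unit area as the figure of merit. They divide the memory into long, narrow arrays and attach a diode of area $\delta$ to each wire. For even $\ell$ and arrays of width $n$, the limiting density is [1, Sec. IV-D]

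$$P_\delta^{\ell,\mathrm{arr}}(n)=\frac{\log(2n+1)}{\delta+2n/\ell}.\tag{1}$$

(Logarithms are to base 2 throughout.) Other work treats selector failures [4] and codes for arrays with grounded rows [5], with the layout held fixed. To our knowledge, the best density known for deep stacks in the model of [1] is the maximum of (1) over $n$, and no upper bound has been given for general layouts.

We ask whether the same stack could be cut up, and its diodes placed, in a better way. To see why it might, consider a short wire in one of the arrays of [1]. It stores data by connecting to one of the $2n$ long wires just above or below it, although the array has about $\ell n/2$ long wires. Suppose we move the diodes from the short wires to vertical conductors, each of which can connect to a short wire in any layer. The short wires then float. Each diode now records a layer as well as a position in that layer, and the number of diodes has not changed.

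The ingredients of this idea are familiar in other settings. Vertical conductors are used to address stacked memories [6], [7]. Multistage networks that realize all permutations go back to Clos and to Slepian and Duguid (see [8]), and networks that realize all maps were studied by Thompson [9], among others. Rosenberg [10] showed that a permutation network with $N$ terminals takes volume $\Theta(N^{3/2})$ in three dimensions. This suggests that a volume of $v$ per terminal buys about $v^2$ choices per terminal, which is the scaling we find in deep stacks.

Those results do not bound the capacity of a memory. A memory need not realize all permutations, its terminals may be distributed unevenly, and it may have diodes in its interior. We therefore count connection patterns directly, as Shannon [11] and DeHon [12] did for other switching systems, while taking the geometry of the stack into account.

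We keep the idealizations of [1]: memristors are open or short circuits, diodes are perfect, leads from a wire to its port are free, and any resistance pattern can be programmed. The last assumption is more demanding when wires float, as Section VI discusses. Under these assumptions our contributions are the following.

1. We bound the capacity of every layout. The bound allows arbitrary cuts, arbitrary ports, and diodes between any neighboring points.
2. For $\ell\delta\ge2$, we determine the optimal density to within $O(1/\delta)$, uniformly in $\ell$, $\delta$, and the permitted length of a read path. For fixed $\delta$ and unrestricted paths, its ratio to the maximum of (1) tends to 2 as $\ell\to\infty$. Without floating wires the ratio tends to 1.
3. We give an explicit encoding scheme that comes within $O(1/\delta)$ of the optimum and uses one measurement per bit.

Section II defines the model, and Section III bounds the number of distinguishable states. Section IV gives a simple improvement on (1) and states the optimal density. Section V constructs the matching encoding scheme. Section VI concludes, and the Appendix proves a partition lemma.

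## II. Mathematical Background

### A. Layouts

A stack with $\ell\ge1$ resistive layers and footprint $X\times Y$ has $V=(\ell+1)XY$ *sites*. These are the integer points $(x,y,z)$ with $0\le x<X$, $0\le y<Y$, and $0\le z\le\ell$. The sites with a given $z$ form wire layer $z$. Each wire layer is divided into straight *tracks*, which run in the $x$ direction when $z$ is odd and in the $y$ direction when $z$ is even.

**Definition 1 (Layout):** A layout is specified as follows.

1. Any two consecutive sites of a track are joined by metal, joined by a diode, or separated by a cut.
2. Any two vertically adjacent sites are joined by a memristor, possibly in series with a diode.
3. Any site may be given *ports*. An *input* is a diode leading from the outside to the site, and an *output* is a diode leading from the site to the outside.

Diodes other than ports are *internal*. A layout with $D\ge1$ diodes in all has area $XY+\delta D$.

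A *wire* is a maximal set of sites joined by metal. It is *floating* if it has no port. The arrays of [1] are layouts with no floating wires and no internal diodes.

### B. States and Measurements

A *state* sets each memristor to high or low resistance. A *path* in a state may use metal and low memristors, and must traverse any diode in the forward direction.

**Definition 2 (Transfer relation):** The transfer relation of a state is the set of pairs $(a,b)$ such that some path leads from input $a$ to output $b$. For a set $\Sigma$ of inputs and a set $\Sigma'$ of outputs, the measurement $\mathcal M(\Sigma,\Sigma')$ is 1 if the transfer relation meets $\Sigma\times\Sigma'$, and is 0 otherwise.

Two states can be told apart by measurements exactly when their transfer relations differ.

This definition gives each port its own external line. Sharing lines cannot reveal more, and it can be done without loss by the method of [1]. Arrange copies of the layout in an $N\times N$ grid, tie corresponding inputs together along grid rows, and tie corresponding outputs together along grid columns. The ports isolate the copies, so each can be read separately. Only $O(N)$ lines remain, and their selection circuitry has negligible area as $N\to\infty$ [1, Sec. IV-C].

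Long chains of memristors are undesirable in practice, so we also keep track of path length.

**Definition 3 (Depth):** A state has depth at most $r$ if every pair in its transfer relation is joined by a path containing at most $r$ memristors.

**Definition 4 (Optimal density):** For $r\in\{1,2,\dots,\infty\}$, let $T_r$ be the number of distinct transfer relations among the states of depth at most $r$ of a given layout. The optimal density is

$$P_\delta^{\ell,r}=\sup\frac{\log T_r}{XY+\delta D},$$

where the supremum is over all layouts with $\ell$ resistive layers.

The at-most-one-hot states that achieve (1) have depth at most 1.

## III. Counting Transfer Relations

### A. Layouts Without Floating Wires

When every wire has a port, the standard count of rooted forests gives a good bound.

**Theorem 5:** A layout without floating wires has density at most

$$U_\delta^\ell:=\sup_{k>0}\frac{\log(2k+1)}{\delta+k/\ell}.\tag{2}$$

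*Proof:* Let the layout have $W$ wires and $E=\ell XY$ memristors, of which $D'$ are in series with diodes. Then $W+D'\le D$. Let $d_i$ be the number of diode-free memristors touching wire $i$, so that $\sum_i d_i=2(E-D')$.

The transfer relation is determined by the states of the $D'$ memristors with diodes, together with the components into which the other low memristors join the wires. Choose a rooted spanning tree of each component. Each wire is a root or names the memristor leading to its parent, so

$$T_\infty\le 2^{D'}\prod_{i=1}^W(1+d_i).$$

Pad this product with ones until it has $D$ factors. Their sum is at most $D+2E$. The arithmetic–geometric mean inequality gives $T_\infty\le(2k+1)^D$ with $k=E/D$, and the area is $D(\delta+k/\ell)$. ∎

At $k=2n$, the numerator in (2) exceeds that in (1) by less than one bit. There is thus little to gain from changing only the shapes of the arrays in [1].

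### B. General Layouts

A general layout may have far more wires than diodes, and a different argument is needed.

**Definition 6 (Nets and pins):** A *net* of a state is a connected component of the sites under metal and low diode-free memristors. A *pin* is a site at which a port or an internal diode ends, where a diode in series with a memristor ends at both sites of that memristor. A net is *live* if it contains a pin. An internal diode is *active* unless it is in series with a high memristor.

There are at most $2D$ pins, and hence at most $2D$ live nets. The transfer relation is determined by the net of each port and by the ordered pairs of nets joined by active internal diodes. We first show that limited depth limits the height of a net.

**Lemma 7:** Every state of depth at most $r$ has the same transfer relation as a state in which each net meets at most $t:=\min(\ell+1,3r+1)$ wire layers.

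*Proof:* We may assume that $r$ is finite. For each pair in the transfer relation, choose a path with at most $r$ memristors. Set all memristors outside the chosen paths high. The relation is unchanged.

Consider a net of the new state that meets more than one layer. Its highest and lowest layers contain sites $p$ and $p'$ of the net that are ends of low memristors. These sites lie on chosen paths, say from $a$ to $b$ and from $a'$ to $b'$ respectively. There is a path from $a$ through $p$ and $p'$ to $b'$, so $(a,b')$ is in the relation. The layers of $a$ and $b'$ therefore differ by at most $r$. The same is true of $p$ and $a$, and of $b'$ and $p'$. Hence the layers of $p$ and $p'$ differ by at most $3r$. ∎

Next we divide the stack into blocks, each meeting few live nets. Define

$$u=\lceil V/D\rceil,\qquad w=24u,\qquad g=\min(w,t),\qquad K=wg.\tag{3}$$

Two disjoint sets of sites are *adjacent* if a site of one is at distance 1 from a site of the other.

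**Lemma 8:** Suppose that $w$ divides $X$ and $Y$. The sites can be partitioned into $B\le D/(6K)$ blocks, independently of the state, so that the following hold.

1. At most $11B$ ordered pairs of blocks are equal or adjacent.
2. In any state whose nets each meet at most $t$ layers, every block meets at most $89K$ live nets.
3. In any such state, there are at most $9D$ pairs consisting of a block and a live net that meets it.

*Proof:* See the Appendix. ∎

We can now bound the capacity of any layout.

**Theorem 9:** Every layout satisfies

$$\log T_r\le D\,[\log u+\log\min(u,\ell,r)+80],$$

where $u=\lceil V/D\rceil$.

*Proof:* Placing $w^2$ copies of the layout in a square grid, with cuts between them, multiplies $V$, $D$, and $\log T_r$ by $w^2$. We may therefore assume that $w$ divides $X$ and $Y$. Take the partition of Lemma 8 and fix an order on its blocks. Let $\kappa=89K$, and let $A$ be the number of ordered pairs of equal or adjacent blocks. Then

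$$\kappa A\le 89K\cdot\frac{11D}{6K}\le164D.$$

By Lemma 7 it suffices to consider states whose nets meet at most $t$ layers.

The blocks met by a live net form a connected set under adjacency. For each live net, choose a rooted spanning tree of this set. List the live nets as $N_1,N_2,\dots$ in nondecreasing order of their roots. In each block $Q$, number the live nets meeting $Q$ as $1,2,\dots$ in the order of the list, and write $\nu_Q(N)\le\kappa$ for the number given to $N$. Record the following data:

- (a) the number of nets rooted at each block;
- (b) the set of triples $(Q,Q',\nu_Q(N))$ such that $Q'$ is a child of $Q$ in the tree of $N$;
- (c) for each port, the number $\nu_Q(N)$, where $Q$ and $N$ are the block and net of its site;
- (d) the set of quadruples $(Q,Q',\nu_Q(N),\nu_{Q'}(N'))$ such that an active internal diode leads from a site of $N\cap Q$ to a site of $N'\cap Q'$.

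This record determines the transfer relation. Indeed, suppose the trees of $N_1,\dots,N_{i-1}$ are known. Item (a) gives the root of $N_i$. Whenever a block $Q$ is known to lie in the tree of $N_i$, the number $\nu_Q(N_i)$ is one more than the number of earlier trees containing $Q$. Item (b) then gives the children of $Q$. In this way we recover every tree and every numbering. Items (c) and (d) now give the net of each port and the pairs of nets joined by active diodes.

To count records, we use the following bound, valid for $\theta\ge1$:

$$\sum_{j\le m}\binom Jj\le\theta^m(1+1/\theta)^J\le\theta^me^{J/\theta}.\tag{4}$$

Item (a) has at most $\binom{2D+B}{B}\le2^{3D}$ values. Item (b) is a subset of size at most $9D$ of a fixed set of size at most $164D$. By (4) with $\theta=16$, it has at most $2^{36D}e^{164D/16}\le2^{51D}$ values.

Let there be $D_0$ ports and $D_1$ internal diodes. Item (c) has at most $\kappa^{D_0}$ values. Item (d) is a subset of size at most $D_1$ of a fixed set of size $\kappa^2A\le164\kappa D$. By (4) with $\theta=164\kappa$, it has at most $(164\kappa)^{D_1}e^D$ values. Together, (c) and (d) have at most $(164e\kappa)^D\le(2^{16}K)^D$ values.

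Thus $T_r\le(2^{70}K)^D$. Since $t\le4\min(\ell,r)$, we have $K\le576\,u\min(u,\ell,r)$, and the result follows. ∎

An internal diode chooses a net at each end, so one might expect it to store twice as much as a port. The count in (d) shows why it does not. Measurements cannot identify which internal diode makes a given connection, and this cancels one of the two factors of $\kappa$.

## IV. Density Optimization

### A. Adding Pillars to a Tiled Array

We first make the example of Section I precise. No new component is needed, since a vertical conductor can be built from short wires and low memristors.

Let $\ell=2h$, and take a footprint of size $(n+2h)\times2m$. Divide the $x$ range into a left margin of width $h$, a center of width $n$, and a right margin of width $h$. Divide the $y$ range into $m$ *bands* $\{2j,2j+1\}$.

In the even layers, leave the central tracks whole and give each an output. We call these $(h+1)n$ wires *columns*. Cut the tracks in the margins between consecutive bands.

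In each odd layer, cut the tracks as in Fig. 1. Track $y=2j$ has a floating *left row* covering the left margin and center, and is cut into single sites in the right margin. Track $y=2j+1$ has a floating *right row* covering the center and right margin, and is cut into single sites in the left margin.

```
            left margin       center       right margin
y = 2j+1     o   o   o    ==============================
y = 2j      ==============================  o   o   o
```

*Fig. 1. One band of an odd layer, with $h=3$. Double lines are rows, and circles are single-site wires through which pillars pass.*

At each position marked by a circle, set all $\ell$ memristors low. This joins the short wires at that position into a *pillar*, to which we attach an input in layer 0. Through its two-site wires, a left pillar crosses all $h$ left rows of its band, and likewise on the right. The layout thus has $2m$ groups, each consisting of $h$ pillars and $h$ rows.

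**Theorem 10:** For $\ell=2h$ and any positive integer $n$,

$$P_\delta^{\ell,\infty}\ge\frac{\log(\alpha n)+h^{-1}\log h!}{\delta+2+2n/\ell},\qquad\text{where }\alpha=1+\frac1{\sqrt2}.\tag{5}$$

*Proof:* In each group, connect the pillars to distinct rows, and connect each row to one column. Every pillar then reaches exactly one column, whatever is done in the other groups. We count the resulting maps from the pillars of a group to the columns.

Row $i$, for $1\le i\le h$, lies in layer $2i-1$ and connects downward or upward. Let $\sigma\in\{\downarrow,\uparrow\}^h$ list these directions, and let $a_j$ be the number of rows directed to layer $2j$. Every map that sends $a_j$ pillars into layer $2j$ for each $j$ can be realized, and there are $n^hh!/\prod_ja_j!$ such maps. Different choices of $\sigma$ give different maps, because $a_0+\dots+a_{i-1}$ equals $i$ if $\sigma_i={\downarrow}$ and equals $i-1$ otherwise.

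We have $a_j\le2$, with equality exactly when $(\sigma_j,\sigma_{j+1})=(\uparrow,\downarrow)$. The number of maps is therefore

$$n^hh!\;\mathbf 1^\top\mathbf M^{h-1}\mathbf 1,\qquad\mathbf M=\begin{pmatrix}1&1\\1/2&1\end{pmatrix}.$$

The vector $\mathbf f=(1,1/\sqrt2)^\top$ satisfies $\mathbf M\mathbf f=\alpha\mathbf f$, $\mathbf 1^\top\mathbf f=\alpha$, and $\mathbf f\le\mathbf 1$ entrywise. Hence each group has at least $(\alpha n)^hh!$ maps.

There are $2m$ groups, and the area is $2m(n+2h)+\delta[2mh+(h+1)n]$. Letting $m\to\infty$ gives (5). ∎

Compared with (1), the pillars cost two units of area per diode and gain $\log\ell-O(1)$ bits per diode. Table I evaluates this trade at $\delta=10$, a value used in [1]. At ten layers the pillars already improve on (1). At 32 layers they outperform every layout without floating wires.

**TABLE I.** Densities in bits per unit area for $\delta=10$.

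| $\ell$ | 6 | 10 | 32 | 128 | 1024 |
|---|---|---|---|---|---|
| Tiled arrays, maximum of (1) | 0.332 | 0.383 | 0.508 | 0.667 | 0.921 |
| Bound (2) without floating wires | 0.402 | 0.456 | 0.587 | 0.750 | 1.008 |
| Arrays with pillars, (5) | 0.327 | 0.405 | 0.611 | 0.888 | 1.334 |
| Width $n$ used in (5) | 13 | 18 | 38 | 104 | 554 |

### B. The Optimal Density

From now on, assume that $\ell\delta\ge2$ and define

$$v=\frac{\ell\delta}{\log(\ell\delta)}.$$

Then $1<v\le\ell\delta$. Since $\log L\le2L/3$ for $L\ge1$, we also have $\log(\ell\delta)\le3\log v$. It follows that

$$1+2\xi\ell\delta\le v(1+6\xi\log v)\qquad\text{for }\xi\ge0.\tag{6}$$

We will combine this with

$$2\log(1+6y)\le y+6\qquad\text{for }y\ge0.\tag{7}$$

To verify (7), note that $2\log(1+6y)-y$ is concave, with a maximum of less than $5.6$ at $1+6y=12/\ln2$.

The following is our main result.

**Theorem 11:** Let $\ell\delta\ge2$ and $r\in\{1,2,\dots,\infty\}$, and let $\beta=\log v+\log\min(v,\ell,r)$. Then

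$$\frac{\beta-55}{\delta}\le P_\delta^{\ell,r}\le\frac{\beta+86}{\delta}.$$

*Proof:* The lower bound is Corollary 15 in Section V. For the upper bound, take any layout and let $\xi=XY/(\delta D)$. Its area is $\delta D(1+\xi)$, and

$$u\le1+(\ell+1)\delta\xi\le1+2\xi\ell\delta.$$

Theorem 9, followed by (6) and (7), gives

$$\frac{\log T_r}{D}\le\beta+2\log(1+6\xi\log v)+80\le(1+\xi)\beta+86.$$

Dividing by $\delta(1+\xi)$ completes the proof. ∎

Up to the bounded error, each doubling of the permitted depth is worth one bit per diode, until the depth reaches $\min(v,\ell)$. To compare this with tiled arrays, we express (1) and (2) in the same terms.

**Lemma 12:** For even $\ell$ with $\ell\delta\ge2$,

$$\log v-4\le\delta\max_nP_\delta^{\ell,\mathrm{arr}}(n)\le\delta U_\delta^\ell\le\log v+3.$$

*Proof:* Taking $n=\lceil v\rceil\le2v$ in (1) gives

$$\delta P_\delta^{\ell,\mathrm{arr}}(n)\ge\frac{\log v}{1+4/\log(\ell\delta)}\ge\log v-4.$$

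The middle inequality follows by taking $k=2n$ in (2). For the last, write $k=\xi\ell\delta$. By (6) and (7), $\log(2k+1)\le(1+\xi)\log v+3$, while the denominator in (2) is $\delta(1+\xi)$. ∎

Combining Theorem 11 and Lemma 12 gives the following.

**Corollary 13:** Let $\ell$ be even.

1. If $\delta>0$ is fixed and $\ell\to\infty$, then $\delta P_\delta^{\ell,\infty}=2\log\ell-2\log\log\ell+O_\delta(1)$, and
$$\frac{P_\delta^{\ell,\infty}}{\max_nP_\delta^{\ell,\mathrm{arr}}(n)}\to2,\qquad\frac{U_\delta^\ell}{\max_nP_\delta^{\ell,\mathrm{arr}}(n)}\to1.$$
2. If $\ell\delta\to\infty$ while $\min(\ell,r)$ stays bounded, then
$$\frac{P_\delta^{\ell,r}}{\max_nP_\delta^{\ell,\mathrm{arr}}(n)}\to1.$$

The architecture of [1] is therefore asymptotically optimal among all layouts when the number of layers or the depth is bounded. In a deep stack with fixed $\delta$ and unrestricted depth, it reaches half of the optimum.

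## V. Encoding Schemes

The layout of Section IV-A falls short of Theorem 11, because its pillars always take two units of area per diode. It also realizes only some of the maps from inputs to outputs, which complicates decoding. We address the first problem by stacking shorter pillars, and the second by adding switching stages.

### A. Setup

Let $h\le s$ be powers of 2 with $4h\le\ell+1$. We describe a subdevice that occupies wire layers $0,\dots,4h-1$ and has footprint $6sm\times2s$. *Level* $k$, for $0\le k<2h$, consists of layers $2k$ and $2k+1$. There are three families of conductors.

- Column $C_{i,k}$ is the track $x=2i$ of layer $2k$.
- Row $R_{j,k}$ is the track $y=2j$ of layer $2k+1$.
- The remaining tracks are cut into two-site wires. These occupy $\{(2i+1,2j),(2i+1,2j+1)\}$ in even layers and $\{(2i,2j+1),(2i+1,2j+1)\}$ in odd layers. Pillar $Z_{i,j}$ consists of these wires, joined by setting the memristors of the subdevice at $(2i+1,2j+1)$ low.

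Any two of $C_{i,k}$, $R_{j,k}$, and $Z_{i,j}$ can be connected by one memristor of level $k$. It lies at $(2i,2j)$ for the column and row, at $(2i+1,2j)$ for the pillar and row, and at $(2i,2j+1)$ for the column and pillar.

Each of the $hs$ rows with $k\ge h$ is left whole and given an output. The rows with $k<h$ are cut into $m$ equal parts. This divides the subdevice into $m$ *sections*, which share only the output rows. Within a section we index columns and pillars by $0\le i<3s$. The $hs$ pillars with $i<h$ are given inputs in their lowest layer.

### B. Encoding and Decoding

Label the outputs with the binary words of length $\log(hs)$. The data consists of one such word for each input, and we call the output with that label the *target* of the input. Several inputs may share a target.

As in the routing of Clos networks [8], we use Kőnig's theorem [13]: the edges of a bipartite multigraph of maximum degree at most $h$ can be colored with $h$ colors so that edges sharing a vertex have different colors. Each section is encoded as follows.

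1. Set all memristors high, except those that form the pillars.
2. Sort the inputs by the level of their targets. If $n_k$ inputs have targets in level $k$, split them into $\lceil n_k/h\rceil$ groups of at most $h$ inputs. There are at most $s+h\le2s$ groups in all. Give them distinct indices $i\in\{s,\dots,3s-1\}$.
3. Form a bipartite multigraph with one edge from $j$ to $i$ for each input pillar $Z_{a,j}$ in group $i$. Every degree is at most $h$. Color the edges with $0,\dots,h-1$ by Kőnig's theorem.
4. If input pillar $Z_{a,j}$ has group $i$, color $c$, and target $R_{j',k}$, make the four connections
$$Z_{a,j}\;-\;R_{j,c}\;-\;C_{i,c}\;-\;Z_{i,j'}\;-\;R_{j',k}.\tag{8}$$

To decode bit $p$ of the word stored at an input, measure between that input and the set of outputs whose labels have bit $p$ equal to 1. This is the decoding rule of [1, Sec. V].

**Theorem 14:** Let $h\le s$ be powers of 2 with $4h\le\ell+1$. The scheme above recovers every bit with one measurement, and its states have depth at most $4h+1$. As $m\to\infty$, a stack of these subdevices achieves a limiting density of at least

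$$\frac{\log(hs)}{\delta+96s/\ell}.\tag{9}$$

*Proof:* Edges at vertex $j$ have distinct colors, so within a section each row $R_{j,c}$ is used by at most one chain (8). Edges at vertex $i$ also have distinct colors, so the same holds for each column $C_{i,c}$. The pillar $Z_{i,j'}$ is not an input pillar, since $i\ge s\ge h$.

If two chains use $Z_{i,j'}$, they belong to the same group, so their targets have the same level. Their targets also have the same index $j'$, and hence coincide. Chains with different targets therefore share no conductor, and chains in different sections can share only their target. Every input reaches its target and no other output, which proves that decoding is correct.

The path (8) uses $2c$ memristors in the first pillar, $2k-2c-1$ in the second, and four between conductors. The total is $2k+3\le4h+1$.

Finally, stack $q=\lfloor(\ell+1)/(4h)\rfloor\ge\ell/(8h)$ subdevices, and keep all memristors outside them high. The density is

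$$\frac{qmhs\log(hs)}{12s^2m+\delta qhs(m+1)}.$$

This tends to $\log(hs)/(\delta+12s/(qh))$, which is at least (9). ∎

### C. Choice of Dimensions

**Corollary 15:** Under the hypotheses of Theorem 11, there are encoding schemes of depth at most $r$ that use one measurement per bit and have limiting density at least $(\beta-55)/\delta$.

*Proof:* Let $\mu=\min(v,\ell,r)$, so that $\beta=\log(v\mu)$.

Suppose first that $\mu\ge8$. Choose powers of 2 with $v/8\le s<v/4$ and $\mu/16<h\le\mu/8$. Then $1\le h\le s$ and $4h+1\le\min(\ell,r)$, so Theorem 14 applies and the depth is at most $r$. Moreover,

$$\beta-7\le\log(hs)\le2\log(\ell\delta),\qquad\frac{96s}{\ell\delta}\le\frac{24}{\log(\ell\delta)}.$$

Since $1/(1+y)\ge1-y$ for $y\ge0$, the density (9) is at least $(\beta-7-48)/\delta$.

Now suppose that $\mu<8$. Choose a power of 2 with $v\le s<2v$, and stack $\lfloor(\ell+1)/2\rfloor\ge\ell/2$ separate single-layer arrays of width $s-1$. The at-most-one-hot scheme of [1, Sec. V-A] stores $\log s$ bits per row, with depth at most 1 and one measurement per bit. Its limiting density is at least $\log s/(\delta+2s/\ell)$. Here $\log s\le2\log(\ell\delta)$ and $2s/(\ell\delta)\le4/\log(\ell\delta)$. The density is therefore at least $(\log v-8)/\delta\ge(\beta-11)/\delta$. ∎

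## VI. Conclusions and Future Work

For $\ell\delta\ge2$, we have found the optimal information density of an ideal multi-layer resistive memory to within $O(1/\delta)$, over all layouts of Definition 1. In deep stacks, paths through floating wires asymptotically double the density available from isolated arrays. Internal diodes and more elaborate decoding can improve on our scheme only in the error term.

The constants in Theorem 11 have not been optimized. They are too large for the theorem to give useful numbers at practical sizes, where Theorems 5 and 10 are more informative. The exact constant term remains open, even for a single layer.

We have treated only reading. A memristor on a floating wire cannot be driven directly from two ports, so the assumption that all patterns can be programmed asks more of our layouts than of those in [1]. It holds for a mask-programmed memory. An electrically written memory would need a further mechanism, whose cost we have not modeled. Theorem 5 and Lemma 12 show that giving every wire a port for this purpose would forfeit the asymptotic gain.

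Finite resistances also deserve study. Most memristors on our read paths belong to pillars and never change state. If these were replaced by metal vias, each path would contain two memristors in Section IV-A and four in Section V. How much of the gain then survives leakage through the high resistances is not known.

## Appendix: Proof of Lemma 8

We use the notation of (3). Divide the stack by a regular grid into *cells* of size $w\times w\times g$, where the topmost cells may be shorter. Since $g\le\ell+1$ and $V\le uD$, the number of cells is

$$\frac{XY}{w^2}\left\lceil\frac{\ell+1}{g}\right\rceil\le\frac{2V}{wK}\le\frac{D}{12K}.$$

Pins may be concentrated in a few cells, so we subdivide further. For a box $Q$, let its *extension* $Q^+$ be obtained by adding $g$ layers above and $g$ layers below, as far as the stack allows. Sweep each cell in the $x$ direction, adding one plane of sites at a time to the current block. Close the block as soon as its extension contains at least $72K$ pins. Any planes left at the end of the cell form one more block.

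The extension of one plane has at most $3K$ sites, so the extension of each block contains fewer than $75K$ pins. Each site lies in at most three extensions, so the pin counts of all extensions sum to at most $6D$. At most $6D/(72K)$ blocks are therefore closed by the rule. Adding one block per cell gives $B\le D/(6K)$.

*Property 1.* Each block has at most one neighbor in the positive $x$ direction, which accounts for at most $B$ unordered pairs. If two blocks are adjacent in the $y$ or $z$ direction, their $x$ ranges overlap, so the smallest $x$ coordinate of one lies in the range of the other. The former block, together with one of four directions, determines the pair. This accounts for at most $4B$ further pairs. Counting both orders and the $B$ equal pairs gives at most $11B$.

*Properties 2 and 3.* Consider a live net that meets a block $Q$. If the net is contained in $Q^+$, it contains a pin of $Q^+$. Otherwise it leaves $Q^+$ through a face and contains a site of that face.

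The four side faces have at most $12K$ sites in all. A net that leaves through the top or bottom face meets more than $g$ layers. This is possible only if $g<t$. In that case $g=w$, and these two faces have at most $2w^2=2K$ sites in all.

Distinct nets are disjoint. The number of live nets meeting $Q$ is therefore at most the number of pins in $Q^+$ plus $14K$, which is at most $89K$. Summing over blocks gives at most $6D+14KB\le9D$ pairs. ∎

## References

[1] S. E. Rumsey, S. C. Draper, and F. R. Kschischang, "Information density in multi-layer resistive memories," arXiv:2202.06367, 2022.

[2] P. P. Sotiriadis, "Information capacity of nanowire crossbar switching networks," *IEEE Trans. Inf. Theory*, vol. 52, no. 7, 2006.

[3] Y. Cassuto, S. Kvatinsky, and E. Yaakobi, "Information-theoretic sneak-path mitigation in memristor crossbar arrays," *IEEE Trans. Inf. Theory*, vol. 62, no. 9, 2016.

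[4] G. Song, K. Cai, X. Zhong, J. Yu, and J. Cheng, "Performance limit and coding schemes for resistive random-access memory channels," arXiv:2005.02601, 2020.

[5] S. K. Kırgeç, Y. A. Bıyıkoğlu, and A. Hareedy, "Current should not sneak: Constrained codes for reliable memristor crossbar arrays," arXiv:2607.15929, 2026.

[6] D. B. Strukov and R. S. Williams, "Four-dimensional address topology for circuits with stacked multilayer crossbar arrays," *Proc. Natl. Acad. Sci. USA*, vol. 106, no. 48, 2009.

[7] Z. Jiang, S. Qin, H. Li, S. Fujii, D. Lee, S. S. Wong, and H.-S. P. Wong, "Next-generation ultrahigh-density 3-D vertical resistive switching memory (VRSM)—Part II: Design guidelines for device, array, and architecture," *IEEE Trans. Electron Devices*, vol. 66, no. 12, 2019.

[8] V. E. Beneš, *Mathematical Theory of Connecting Networks and Telephone Traffic*. New York: Academic Press, 1965.

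[9] C. D. Thompson, "Generalized connection networks for parallel processor intercommunication," *IEEE Trans. Comput.*, vol. C-27, no. 12, 1978.

[10] A. L. Rosenberg, "Three-dimensional VLSI: A case study," *J. ACM*, vol. 30, no. 3, 1983.

[11] C. E. Shannon, "Memory requirements in a telephone exchange," *Bell Syst. Tech. J.*, vol. 29, no. 3, 1950.

[12] A. DeHon, "Entropy, counting, and programmable interconnect," in *Proc. ACM/SIGDA Int. Symp. Field-Programmable Gate Arrays*, 1996.

[13] D. Kőnig, "Über Graphen und ihre Anwendung auf Determinantentheorie und Mengenlehre," *Math. Ann.*, vol. 77, 1916.
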